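# On Balanced Order Sampling and Dykstra's Bounded Fit

Claude

*Autonomous unpublished manuscript*

This paper shows how to turn a bounded fit into a sample. Given probabilities $\pi_k$ and any $d$ linear balancing equations, we solve one linear program with random costs and round at most $d$ units. For two stratifications with integer margins, there is no rounding and the margins are exact. For a suitable choice of weights in the program, the inclusion probabilities are exactly the $\pi_k$.

We compare this sample with a Poisson sample through two bounds that need no regularity conditions on the equations. The first gives asymptotically optimal coordination of differently balanced surveys when $d$ is small relative to the sample size. The second gives a central limit theorem with the Deville–Tillé variance when $d=o(\sqrt D)$, where $D=\sum\pi_k(1-\pi_k)$. It is assumed there that the expanded values and their regression residuals are bounded and that this variance is of order $D$. No design with exact margins improves the worst-case order of either bound.

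*AMS 2020 subject classifications.* Primary 62D05; secondary 60F05, 90C05.

*Key words and phrases.* Balanced sampling, multiway stratification, I-projection, permanent random numbers, regression rank scores.

## 1. Introduction

This paper treats the sampling problem behind the example in Winkler (1990). A population is stratified in two ways and a sample size is prescribed for every stratum. Winkler uses Dykstra's (1985) procedure to fit an array that has these margins and nowhere exceeds the population counts. The array is fractional, and a sample remains to be drawn. That sample should have the prescribed margins, should reproduce the fit in expectation and should support confidence intervals. When there are several surveys, each with its own strata, their overlap should also be under control.

We construct one design that serves all four purposes, and we allow arbitrary linear equations in place of the margins. Let $n$ be the expected sample size and $d$ the number of equations. Theorem 2.1 shows that the sample differs from a Poisson sample in at most $\sqrt{2dn}+3d$ units on average. It also represents the error of the Horvitz–Thompson estimator as a sum of independent regression residuals. For bounded expanded values and residuals, the remainder is of order at most $d+(dn)^{1/4}$. The constants are absolute. They do not depend on the population size, on empty or small cells, on leverages, or on how near the inclusion probabilities are to 0 or 1.

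For a single sample size constraint, the design is the order sampling of Rosén (1997a, b) and Ohlsson (1998). The comparison of fixed size designs with Poisson sampling goes back to Hájek (1964). For two stratifications, Causey, Cox and Ernst (1985) obtain exact margins and expectations by controlled rounding. For general equations, the cube method of Deville and Tillé (2004) gives exact inclusion probabilities and balance up to the rounding of $d$ units. Tillé and Favre (2004) study the coordination of such samples. Deville and Tillé (2005) derive the standard variance approximation by treating a balanced design as a conditioned Poisson design and assuming approximate normality. We prove their approximation for our design, not for the cube method.

Limit theory is also available for designs that balance approximately. These include rejective sampling [Fuller (2009)] and the Gram–Schmidt walk [Harshaw, Sävje, Spielman and Zhang (2024); Chatterjee, Dey and Goswami (2023)]. That theory imposes regularity conditions on the covariates.

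Our linear program has the form of the regression rank score program, which is dual to quantile regression. For fixed $d$ and regular covariates, representations of the kind proved here are due to Gutenbrunner and Jurečková (1992). For growing $d$, the empirical process treatment of such nonsmooth problems needs regular covariates and roughly $d^3=o(n)$ [He and Shao (2000)]. We reach $d^2=o(n)$, when $D$ is of order $n$, by using exact identities instead.

The identities come from conditioning on the optimal basis, a device of Koenker and Bassett (1978) and of Dyer, Frieze and McDiarmid (1986). One of them is related to the vanishing covariances of priority sampling [Duffield, Lund and Thorup (2007); Ting (2017)].

The units are $1,\dots,N$. Let $A$ be a real $d\times N$ matrix of rank $d\ge1$ with columns $a_k$, and suppose that

$$K=\{x\in[0,1]^N: Ax=b\}$$

is nonempty. A sample is a vector in $\{0,1\}^N$. At a vertex of $K$, the columns belonging to fractional coordinates are linearly independent, so there are at most $d$ of them. If the equations prescribe integer sample sizes in two stratifications, then $A$ is totally unimodular and every vertex is a sample.

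We write $|x|_1$ and $|x|_\infty$ for vector norms, $\|W\|=(EW^2)^{1/2}$ for random variables, and $L(u)=\ln(u/(1-u))$. Functions act on vectors coordinatewise. Put

$$I(x\|r)=\sum_k x_k\ln(x_k/r_k),\qquad J(x\|p)=I(x\|p)+I(1-x\|1-p).$$

Suppose that $r$ is positive and that all points of $K$ have the same sum $n>0$. The *bounded fit* of $r$ is the minimizer of $I(\cdot\|r)$ on $K$. For $r\equiv1$ and marginal constraints, its cell totals form Winkler's array. We use the following property of the fit, and nothing about the iteration that computes it.

**THEOREM 1.1** [Csiszár (1975)]. *The bounded fit $\pi$ satisfies $I(x\|r)\ge I(x\|\pi)+I(\pi\|r)$ for every $x\in K$.*

Section 2 defines the design and proves the bounds. Section 3 returns to Winkler's array and shows that the orders in Theorem 2.1 are optimal.

## 2. The procedure

Attach to the units independent uniform variables $U_k,V_k$ on $(0,1)$. They may be kept from one survey to the next. Let $c$ be either $L$ or $\ln$, and let $\eta\in\mathbb R^N$ be a vector of weights.

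**BALANCED ORDER SAMPLING.**

*Selection.* Let $X$ minimize $\sum_k x_k(c(U_k)-\eta_k)$ over $x\in K$.

*Rounding.* Let $S_k=1$ if $V_k<X_k$, and $S_k=0$ otherwise.

Two given vertices tie with probability zero. Thus $X$ is almost surely unique and is a vertex. The sample $S$ differs from $X$ in at most $d$ coordinates, and $ES=EX$. For two stratifications with integer margins, selection is a transportation problem and $S=X$.

Except in Lemma 2.2 and Theorem 2.2, we take $c=L$, fix target probabilities $\pi\in(0,1)^N$ and put $b=A\pi$. Units with target 0 or 1 are settled beforehand and removed. We call $\eta=L(\pi)$ the *plain weights*. We call $\eta$ *exact* if $EX=\pi$. Existence follows from an argument familiar for randomly perturbed linear programs [see Berthet et al. (2020)].

**LEMMA 2.1.** *Exact weights exist for every $A$ and every $\pi\in(0,1)^N$.*

**PROOF.** The function

$$\Phi(\eta)=E\max_{x\in K}x\cdot(\eta-L(U))-\pi\cdot\eta$$

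is finite and convex. Since the maximizer is bounded and almost surely unique, $\Phi$ is differentiable with gradient $EX-\pi$. Adding a vector in the row space of $A$ to $\eta$ does not change $\Phi$.

As $EL(U_k)=0$, we have $\Phi(\eta)\ge\max_{x\in K}(x-\pi)\cdot\eta$. The set $K-\pi$ contains a neighborhood of 0 in $\ker A$, so $\Phi$ is coercive on $\ker A$. It therefore attains its minimum, and there $EX=\pi$. □

We have no closed form for the exact weights. The bounds below hold equally for the plain weights, which need no computation.

Call $b$ *generic* if it lies in none of the finitely many proper affine subspaces of $\mathbb R^d$ of the form $As+\operatorname{span}\{a_k:k\in Q\}$, with $s\in\{0,1\}^N$ and $Q\subset\{1,\dots,N\}$. For generic $b$, the fractional columns at each vertex form a basis of $\mathbb R^d$. Let $B=\{k:0<X_k<1\}$, so that $|B|=d$. Define $\theta\in\mathbb R^d$ and $t\in\mathbb R^N$ by

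$$t_k=\eta_k+a_k\cdot\theta\quad\text{for all }k,\qquad t_k=c(U_k)\quad\text{for }k\in B.$$

Let $p_k=F(t_k)$, where $F$ is the distribution function of $c(U_1)$. Let $\mathcal G$ be the $\sigma$-field generated by $(X,t)$. Note that

$$(x-x')\cdot(t-\eta)=0\qquad\text{for }x,x'\in K.\tag{2.1}$$

**LEMMA 2.2.** *Let $b$ be generic and let $c$ be $L$ or $\ln$. Given $\mathcal G$, the $U_k$ are independent. If $h$ is integrable and $H(u)=\int_0^u h$, then*

$$E[h(U_k)\mid\mathcal G]=\begin{cases}H(p_k)/p_k,&X_k=1,\\ (H(1)-H(p_k))/(1-p_k),&X_k=0,\\ h(p_k),&k\in B.\end{cases}\tag{2.2}$$

*For integrable $h_1,\dots,h_N$,*

$$E\prod_k E[h_k(U_k)\mid\mathcal G]=\prod_k\int_0^1h_k.\tag{2.3}$$

**PROOF.** Fix a vertex $x$ with fractional set $B(x)$. Define $t^x$ as above with $B(x)$ in place of $B$. It depends only on the $U_k$ with $k\in B(x)$, and it determines them. The change in cost on moving from $x$ to $x'\in K$ is

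$$\sum_{k\notin B(x)}(x'_k-x_k)(c(U_k)-t^x_k).$$

Any one coordinate outside $B(x)$ can be moved slightly into $(0,1)$, with compensation in $B(x)$ alone. Hence $x$ is the unique minimizer exactly when $c(U_k)<t^x_k$ for all $k$ with $x_k=1$, and $c(U_k)>t^x_k$ for all $k$ with $x_k=0$.

Given the variables indexed by $B(x)$, this event restricts each remaining $U_k$ separately, to $(0,F(t^x_k))$ or to $(F(t^x_k),1)$. Conditional independence and (2.2) follow. The left side of (2.3) therefore equals $E\prod_k h_k(U_k)$, which factors by unconditional independence. □

We pass from generic $b$ to arbitrary $b$ by continuity. The vectors $x$ with $Ax$ generic are dense in the cube. Suppose that $b^j\to b$ and $\eta^j\to\eta$, with the corresponding sets $K^j$ nonempty. By Hoffman's (1952) bound, every point of $K$ is within $O(|b^j-b|_1)$ of $K^j$. Every limit point of the minimizers $X^j$ thus solves the limiting program, and

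$$X^j\to X\quad\text{almost surely.}\tag{2.4}$$

The next lemma shows that the random thresholds $p_k$ are close to the $\pi_k$, whatever the matrix $A$.

**LEMMA 2.3.** *Let $b=A\pi$ be generic, let $c=L$, and let the weights be plain or exact. Then $\Delta=J(\pi\|p)$ satisfies*

$$E\Delta\le d,\qquad E\Delta^2\le17d^2.$$

*For the plain weights, $Ee^{\lambda\Delta}\le(1-\lambda)^{-d}$ for $0<\lambda<1$.*

**PROOF.** Fix $\rho\in K\cap(0,1)^N$ and $0<\lambda<1$. Define distribution functions

$$q_k(u)=\begin{cases}\rho_k^\lambda u^{1-\lambda},&u\le\rho_k,\\ 1-(1-\rho_k)^\lambda(1-u)^{1-\lambda},&u\ge\rho_k.\end{cases}$$

Hölder's inequality gives $\rho_k^\lambda u^{1-\lambda}+(1-\rho_k)^\lambda(1-u)^{1-\lambda}\le1$. Consequently, for all $u\in(0,1)$,

$$\frac{q_k(u)}u\ge\Big(\frac{\rho_k}u\Big)^\lambda,\qquad \frac{1-q_k(u)}{1-u}\ge\Big(\frac{1-\rho_k}{1-u}\Big)^\lambda.$$

Also $q_k'(u)=(1-\lambda)\max\{\rho_k/u,(1-\rho_k)/(1-u)\}^\lambda$. In each of the three cases of (2.2), therefore,

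$$E[q_k'(U_k)\mid\mathcal G]\ge(1-\lambda)^{1\{k\in B\}}\left[\Big(\frac{\rho_k}{p_k}\Big)^{X_k}\Big(\frac{1-\rho_k}{1-p_k}\Big)^{1-X_k}\right]^\lambda.$$

The logarithms of the bracketed expressions sum to $J(\rho\|p)+(X-\rho)\cdot(L(\rho)-L(p))$. Since $L(p)=t$, equations (2.1) and (2.3) yield

$$E\exp\big\{\lambda\big[J(\rho\|p)+(X-\rho)\cdot(L(\rho)-\eta)\big]\big\}\le(1-\lambda)^{-d}.\tag{2.5}$$

First take $\rho=\pi$. The linear term vanishes for the plain weights, which proves the last assertion. For exact weights it is bounded and has mean zero. In both cases Jensen's inequality gives $\lambda E\Delta\le-d\ln(1-\lambda)$. Letting $\lambda\downarrow0$ gives $E\Delta\le d$.

Next let $\rho$ minimize $\sum_k[x_k\ln x_k+(1-x_k)\ln(1-x_k)-\eta_kx_k]$ on $K$. The summands have infinite slope at 0 and 1, and $K$ contains $\pi$. Hence $\rho\in(0,1)^N$, and $L(\rho)-\eta$ is in the row space of $A$. The linear term in (2.5) again vanishes, and $\lambda=1/2$ gives

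$$P(J(\rho\|p)>s)\le2^de^{-s/2}.$$

Thus $J(\rho\|p)$ is stochastically smaller than $2d\ln2+2\zeta$, where $\zeta$ is standard exponential. Its second moment is at most $(2d\ln2+2)^2+4\le16d^2$. Finally,

$$\Delta-J(\rho\|p)-J(\pi\|\rho)=(\pi-\rho)\cdot(L(\rho)-t)=0.$$

So $\Delta$ and $J(\rho\|p)$ differ by a constant, and $E\Delta^2=(E\Delta)^2+\operatorname{Var}\Delta\le17d^2$. □

Let $\xi_k=1\{U_k<\pi_k\}$ be the Poisson sample drawn with the same random numbers. Put $v_k=\pi_k(1-\pi_k)$ and $D=\sum_kv_k$. For $y\in\mathbb R^N$ let

$$T(y)=\sum_ky_k(S_k-\pi_k).$$

When $y_k$ is the *expanded value* $z_k/\pi_k$ of a study variable $z$, this is the error of the Horvitz–Thompson estimator of $\sum_kz_k$. Let $e$ be the residual of the least squares regression of $y$ on the rows of $A$ with weights $v_k$. Thus $y-e$ is in the row space, and

$$\sum_kv_ke_ka_k=0.\tag{2.6}$$

The Deville–Tillé approximation to the variance of $T(y)$ is $\sigma^2=\sum_kv_ke_k^2$.

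**THEOREM 2.1.** *Let $A$ be any $d\times N$ matrix of rank $d\ge1$, let $\pi\in(0,1)^N$ and let $b=A\pi$. Draw $S$ with $c=L$ and with plain or exact weights. Then*

$$E|S-\xi|_1\le\sqrt{2dD}+3d,\tag{2.7}$$

*and, for every $y\in\mathbb R^N$,*

$$\Big\|T(y)-\sum_ke_k(\xi_k-\pi_k)\Big\|\le\big(8d+2(dD)^{1/4}\big)|e|_\infty+\tfrac12\sqrt d\,|y|_\infty.\tag{2.8}$$

*The last term may be omitted when $K$ has integer vertices. In particular, the right side of (2.8) bounds $\big|\,\|T(y)\|-\sigma\,\big|$.*

**PROOF.** Since $\xi_k$ is 0 or 1, we have $E|S_k-\xi_k|=E|X_k-\xi_k|$. At most $d$ units are rounded, independently and without bias, so $\|y\cdot(S-X)\|\le\frac12\sqrt d\,|y|_\infty$. Also $y\cdot(X-\pi)=e\cdot(X-\pi)$. It is thus enough to prove

$$E|X-\xi|_1\le\sqrt{2dD}+3d,\qquad \|e\cdot(X-\xi)\|\le\big(8d+2(dD)^{1/4}\big)|e|_\infty.\tag{2.9}$$

We may assume that $b$ is generic. For the plain weights, take $\pi^j\to\pi$ with $A\pi^j$ generic, and put $\eta^j=L(\pi^j)$. For exact weights, keep $\eta$ fixed, take feasible generic $b^j\to b$, and put $\pi^j=EX^j$. Then $A\pi^j=b^j$, and $\pi^j\to\pi$ by (2.4). In either case $D$, $e$, $\xi$ and $X$ converge, the last two almost surely, and (2.9) passes to the limit.

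Let $\delta_k$ be the $k$th summand of $\Delta=J(\pi\|p)$, and let $w_k=|p_k-\pi_k|$. Since $s(1-s)\le v_k+|s-\pi_k|$,

$$\delta_k=\int_{\pi_k}^{p_k}\frac{s-\pi_k}{s(1-s)}\,ds\ge\frac{w_k^2}{2(v_k+w_k)}.$$

Hence $w_k\le\sqrt{2v_k\delta_k}+2\delta_k$. The Cauchy–Schwarz inequality and Lemma 2.3 give

$$E\sum_kw_k\le\sqrt{2dD}+2d.\tag{2.10}$$

The conditional mean of $|X_k-\xi_k|$ given $\mathcal G$ is $(p_k-\pi_k)^+/p_k$ if $X_k=1$, and $(\pi_k-p_k)^+/(1-p_k)$ if $X_k=0$. Apply (2.2) to

$$H_k(u)=(1-u)(u-\pi_k)^+-u(\pi_k-u)^+,$$

which vanishes at 0 and 1. For $k\notin B$, the conditional mean just computed equals $w_k+E[H_k'(U_k)\mid\mathcal G]$. For $k\in B$, the latter expression equals $p_k$ or $1-p_k$ and so is nonnegative. In all cases,

$$E[\,|X_k-\xi_k|\mid\mathcal G]\le w_k+E[H_k'(U_k)\mid\mathcal G]+1\{k\in B\}.$$

Since $EH_k'(U_k)=0$, summing and using (2.10) proves the first part of (2.9).

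For the second part, define

$$Y_k=E[1-2U_k\mid\mathcal G],\qquad Z_k=Y_k-(\xi_k-\pi_k).$$

By (2.2), $Y_k=X_k-p_k$ for $k\notin B$, and $Y_k=1-2p_k$ for $k\in B$. Given $\mathcal G$, the $Z_k$ are independent, with means $E[h_k(U_k)\mid\mathcal G]$, where

$$h_k(u)=1-2u-1\{u<\pi_k\}+\pi_k.$$

Each $h_k$ has integral zero. It follows from (2.3) that

$$EZ_kZ_l=0\qquad\text{for }k\ne l.\tag{2.11}$$

For $k\notin B$ we have $Z_k=(X_k-\xi_k)-(p_k-\pi_k)$, and $X_k-\xi_k$ is zero or has the sign of $p_k-\pi_k$. Thus $Z_k^2\le|X_k-\xi_k|+w_k$. For $k\in B$ we have $|Z_k|=|h_k(U_k)|\le1$. By (2.10), (2.11) and the first part of (2.9),

$$\|e\cdot Z\|^2\le\big(2\sqrt{2dD}+6d\big)|e|_\infty^2.\tag{2.12}$$

Now write

$$e\cdot(X-\xi)=e\cdot Z+\sum_{k\in B}e_k(X_k+p_k-1)+e\cdot(p-\pi).\tag{2.13}$$

The middle term is at most $d|e|_\infty$ in absolute value.

For the last term we use, as in Bach (2010), the inequality $|G'''|\le G''$ for $G(s)=\ln(1+e^s)$. With $s_k=L(\pi_k)$,

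$$\delta_k=G(t_k)-G(s_k)-G'(s_k)(t_k-s_k).$$

The corresponding Taylor remainder of $G'$ is $p_k-\pi_k-v_k(t_k-s_k)$. Comparing the integral forms of the two remainders gives

$$|p_k-\pi_k-v_k(t_k-s_k)|\le\delta_k.$$

By (2.6), the sum $\sum_ke_kv_k(t_k-s_k)$ equals the constant $\kappa=\sum_ke_kv_k(\eta_k-s_k)$. Therefore $|e\cdot(p-\pi)-\kappa|\le|e|_\infty\Delta$. Combining this with (2.12), (2.13) and Lemma 2.3,

$$\|e\cdot(X-\xi)-\kappa\|\le\big(2(dD)^{1/4}+\sqrt{6d}+d+\sqrt{17}\,d\big)|e|_\infty\le\big(2(dD)^{1/4}+8d\big)|e|_\infty.$$

For the plain weights, $\kappa=0$. For exact weights, $e\cdot(X-\xi)$ has mean zero, so deleting $\kappa$ cannot increase the norm. This proves (2.9). □

The Poisson sample does not depend on $A$. Surveys can therefore be coordinated although none knows the constraints of the others.

**COROLLARY 2.1.** *Let $S$ and $S'$ be drawn as in Theorem 2.1 for $(\pi,A)$ and $(\pi',A')$. Let $\alpha$ and $\alpha'$ be the corresponding right sides of (2.7). If both samples use $U$, then*

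$$E|S-S'|_1\le|\pi-\pi'|_1+\alpha+\alpha'.$$

*If the second uses $1-U$, then*

$$E(S\cdot S')\le\sum_k(\pi_k+\pi_k'-1)^++\alpha+\alpha'.$$

*In each display, the first term on the right is a lower bound for every pair of samples with inclusion probabilities $\pi$ and $\pi'$.*

**PROOF.** For events with probabilities $\pi_k$ and $\pi'_k$, the symmetric difference has probability at least $|\pi_k-\pi'_k|$. The intersection has probability at least $(\pi_k+\pi'_k-1)^+$. The respective pairs of Poisson samples attain these bounds. Now apply (2.7) to each survey. □

For confidence intervals we need an estimate of $\sigma^2$. Suppose that a number $C$ is known with $|y|_\infty\le C$ and $|y-e|_\infty\le C$. Let $\mathcal R$ be the set of vectors $g$ in the row space of $A$ with $|g|_\infty\le C$. The statistic

$$\hat\sigma^2=\min_{g\in\mathcal R}\sum_kS_k(1-\pi_k)(y_k-g_k)^2$$

uses $y$ only on the sample.

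**COROLLARY 2.2.** *In the setting of Theorem 2.1, with $C$ as above,*

$$E|\hat\sigma^2-\sigma^2|\le C^2\big(18\sqrt{dD}+12d\big).\tag{2.14}$$

*Along any sequence of populations with $C$ fixed, $\liminf\sigma^2/D>0$ and $d=o(\sqrt D)$, we have $ET(y)^2/\sigma^2\to1$. Moreover, both $T(y)/\sigma$ and $T(y)/\hat\sigma$ converge in law to the standard normal distribution.*

**PROOF.** Replacing $S$ by $\pi$ in the definition of $\hat\sigma^2$ gives $\sigma^2$. Put $\phi_k(u)=(1-\pi_k)(u^2-2y_ku)$. Then

$$|\hat\sigma^2-\sigma^2|\le4C^2|S-\xi|_1+\Big|\sum_k(\xi_k-\pi_k)(1-\pi_k)y_k^2\Big|+\sup_{g\in\mathcal R}\Big|\sum_k(\xi_k-\pi_k)\phi_k(g_k)\Big|.$$

The second term has mean at most $C^2\sqrt D$.

The mean of the third term does not decrease if $\xi-\pi$ is replaced by $\xi-\xi^*$, where $\xi^*$ is an independent copy of $\xi$. Given their absolute values, the nonzero differences $\xi_k-\xi_k^*$ are independent symmetric signs. Each $\phi_k$ vanishes at 0 and is $4C$-Lipschitz on $[-C,C]$. The contraction inequality [Ledoux and Talagrand (1991), Theorem 4.12] allows such functions to be removed at the cost of twice their Lipschitz constant. The mean is therefore at most

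$$8C\,E\sup_{g\in\mathcal R}|(\xi-\xi^*)\cdot g|.$$

Choose a basis $f^1,\dots,f^d$ of the row space that is orthonormal for the weights $v_k$. Then $E((\xi-\xi^*)\cdot f^i)^2=2$, while $\sum_kv_kg_k^2\le C^2D$ on $\mathcal R$. By the Cauchy–Schwarz inequality, the last display is at most $8C^2\sqrt{2dD}$. Together with (2.7), this gives (2.14).

Along the given sequence, $D\to\infty$ and the right side of (2.8) is $o(\sigma)$. The sum $\sum_ke_k(\xi_k-\pi_k)$ has independent bounded terms and variance $\sigma^2\to\infty$. The remaining assertions follow from Lindeberg's theorem, (2.8) and (2.14). □

So far the fit has been supplied to the procedure. With logarithmic costs, the procedure approximates the fit by itself. For two stratifications with integer margins, it then selects the sample with those margins that has the smallest product of the ratios $U_k/r_k$.

**THEOREM 2.2.** *Let $r$ be positive, let all points of $K$ have sum $n>0$, and let $\pi$ be the bounded fit of $r$. Draw $S$ with $c=\ln$ and $\eta=\ln r$, and put $m=ES$. Then*

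$$I(m\|\pi)\le I(m\|r)-I(\pi\|r)\le d.$$

*Thus the probability vectors $m/n$ and $\pi/n$ satisfy $I(m/n\,\|\,\pi/n)\le d/n$.*

**PROOF.** The first inequality is Theorem 1.1. Let $W=\sum_kX_k\ln(U_k/r_k)$ be the optimal cost. Among $[0,1]$-valued variables of mean $m_k$, the indicator of $\{U_k<m_k\}$ minimizes the expected product with $\ln U_k$. Hence $EX_k\ln U_k\ge m_k\ln m_k-m_k$, and $EW\ge I(m\|r)-n$. It suffices to show that, for every $x\in K$,

$$EW\le I(x\|r)-\sum_kx_k+d.\tag{2.15}$$

By (2.4) and dominated convergence, we may assume that $Ax$ is generic.

By (2.1),

$$W=\sum_kR_k-\sum_kx_k\ln r_k,\qquad R_k=x_kt_k+X_k(\ln U_k-t_k).$$

Fix $k$, and put $\mu=x_k\ln x_k-x_k=\sup_{0<u\le1}(x_k\ln u-u)$. Then $\mu\ge-1$ and

$$x_ku\ln u-u\le\mu-x_k(1-u)\ln u,$$

with equality at $u=x_k$. Let $H(u)$ be the left side for $u\le x_k$ and the right side for $u\ge x_k$. Then $H$ lies between the two sides, $H(0)=0$ and $H(1)=\mu$. Differentiating each piece gives $H'(u)\ge x_k\ln u-1$.

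We compare conditional means using Lemma 2.2.

- If $X_k=1$ and $t_k\le0$, then $E[R_k\mid\mathcal G]=x_k\ln p_k-1\le H(p_k)/p_k$.
- If $X_k=1$ and $t_k>0$, then $p_k=1$ and $E[R_k\mid\mathcal G]=(x_k-1)t_k-1\le H(1)$.
- If $X_k=0$, then $R_k=x_k\ln p_k\le(\mu-H(p_k))/(1-p_k)$.
- If $k\in B$, then $R_k=x_k\ln p_k\le H'(p_k)+1$.

By (2.2), $ER_k\le EH'(U_k)+P(k\in B)=\mu+P(k\in B)$. Summing over $k$ proves (2.15). □

## 3. Examples

Winkler's population has 1010 units in a $5\times5$ array. The sample size is 54 and $d=9$. Give each unit the fitted value of its cell divided by the population count of that cell. The seven units of cell $(1,3)$ are then taken with certainty, and the two units of cell $(3,1)$ each have probability about $0.985$. One transportation problem selects the rest of the sample and meets all ten margins. With exact weights, the expected cell counts equal the fitted array.

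Our constants are too large to be useful for so small a sample. The orders in Theorem 2.1, however, cannot be improved by any design with exact margins. In both of the following examples, the bounded fit of $r\equiv1$ is $\pi_k=1/2$.

**EXAMPLE 3.1.** Take $d\ge2$ disjoint strata of $2m$ units and require $m$ units from each. Then $\sqrt{dD}=d\sqrt{m/2}$. Let $S$ be any such sample, coupled in any way to $\xi$. We use the moment inequality

$$E|W|\ge(EW^2)^{3/2}/(EW^4)^{1/2}.\tag{3.1}$$

The sum $W$ of $\xi_k-S_k$ over one stratum is a centered binomial variable, with $EW^2=m/2$ and $EW^4\le3m^2/4$. Thus $E|W|\ge\sqrt{m/6}$ and

$$E|S-\xi|_1\ge\sqrt{dD/3}.$$

This is the order of (2.7).

Next choose $y$ uniformly among the vectors of signs that sum to zero in every stratum, independently of $(S,\xi)$. Then $e=y$, and the remainder in (2.8) is $y\cdot(S-\xi)$. Distinct signs have covariance $-1/(2m-1)$ within a stratum and zero across strata. Each stratum therefore contributes at least

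$$E\sum_k(S_k-\xi_k)^2-\frac{EW^2}{2m}\ge\sqrt{m/6}-\frac14\ge\frac{\sqrt m}7$$

to the mean square, the sum being over that stratum. For some fixed $y$, the left side of (2.8) is thus at least $(dD)^{1/4}/3$.

The loss in the first bound of Corollary 2.1 is also necessary, even for methods that do not use Poisson samples. Suppose that, on one probability space, a sample $S^s$ with the required sizes and inclusion probabilities is given for every partition $s$ into $d$ strata of size $2m$. Fix $s_0$ and choose $s$ uniformly and independently.

The number of units of $S^{s_0}$ in a stratum of $s$ is hypergeometric, with mean $m$ and variance at least $m/4$. Its fourth central moment is at most the binomial one [Hoeffding (1963), Theorem 4]. By (3.1), its mean absolute deviation is at least $\sqrt m/7$. Hence $E|S^s-S^{s_0}|_1\ge\sqrt{dD}/5$ for some $s$, although the two surveys have identical inclusion probabilities.

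**EXAMPLE 3.2.** Let $m\ge\ell\ge2$. In an $\ell\times\ell$ array, place one unit in each of the cells $(i,i)$ and $(i,i+1)$, with indices modulo $\ell$. Require one unit from each row and each column. Add a further row and column whose only nonempty cell is their common one. Put $2m$ units in that cell and require $m$ of them. Then $d=2\ell$ and $D=(\ell+m)/2$.

Let $f$ be $1$ on the cells $(i,i)$, $-1$ on the cells $(i,i+1)$ and 0 on the added cell. Let $g$ be $1$ on half of the added cell, $-1$ on the other half and 0 elsewhere. Since $Af=Ag=0$, every linear combination of $f$ and $g$ is its own residual.

On the $\ell\times\ell$ array, an admissible sample consists of all the diagonal units or of all the others. Hence $T(f)=\pm\ell$ for every design with exact margins, whereas $\sigma^2=\ell/2$ for $y=f$. The left side of (2.8) is then at least $\ell-\sqrt{\ell/2}\ge d/4$, so the term of order $d$ is needed.

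Moreover,

$$ET(g+f)^2+ET(g-f)^2-2ET(g)^2=2\ell^2,$$

while the same combination of the three values of $\sigma^2$ equals $\ell$. For at least one $y$ among $g$, $g+f$ and $g-f$, therefore,

$$|ET(y)^2-\sigma^2|\ge(2\ell^2-\ell)/4\ge d^2/16.$$

All three vectors have $|y|_\infty=1$, $e=y$ and $D/2\le\sigma^2\le D$. Unless $d=o(\sqrt D)$, the variance conclusion of Corollary 2.2 thus fails for one of them under every design with exact margins.
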